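\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\R}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\NIM}{\mathrm{NIM}^{\leq}_{n,k}}
\newcommand{\WYT}{\mathrm{WYT}}

\title{Short Proofs for the Remoteness Functions\\
of Moore's NIM and Related Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Moore's NIM with $n$ piles, at most $k$ of which are reduced by a move.
Boros, Gurvich, Makino, and Vyalyi proved that a P-position with $S$ stones has
remoteness $2S/(k+1)$, whereas the remoteness of N-positions is NP-hard to
compute when $n$ and $k$ belong to the input. We derive both statements from one
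rounding identity for the piles that a move leaves untouched. Our reduction uses
one pile per vertex of a graph and proves hardness already for $n=2k+2$; for
$n\leq 2k+1$ the problem is polynomial. We also give short proofs of the results
of the same authors on minimally transversal-free hypergraph NIM, Euclid, and
generalized Wythoff games.
\end{abstract}

\section{Introduction}

\subsection{Impartial Games}
All games below are impartial, only finitely many positions are reachable from
any given one, no position can recur, and a player who cannot move loses. We
write $x\to y$ for a move, $\ZZ_+=\{0,1,2,\dots\}$, and $[n]=\{1,\dots,n\}$. The
set $\cP$ of \emph{P-positions} is the unique set such that no move joins two of
its members and every other position, called an \emph{N-position}, has a move
into it.

\subsection{Smith's Remoteness Function}
The remoteness $\R(x)$ of Smith \cite{Smi66} is the length of the play from $x$
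when the winner hurries and the loser delays. It is $0$ at terminal positions,
and otherwise
\begin{equation}\label{e-R}
\R(x)=
\begin{cases}
1+\max\{\R(y)\mid x\to y\} & \text{if } x\in\cP,\\
1+\min\{\R(z)\mid x\to z\in\cP\} & \text{if } x\notin\cP.
\end{cases}
\end{equation}
We use this recursion in the following routine form.

\begin{lemma}\label{l-f}
Suppose that a function $f:\cP\to\ZZ_+$ has two properties at every $x\in\cP$:
\begin{itemize}
\item[\rm(A)] if $x\to y\to z\in\cP$, then $f(z)<f(x)$;
\item[\rm(B)] if $f(x)>0$, then there is a move $x\to y$ such that
$f(z)\geq f(x)-1$ whenever $y\to z\in\cP$.
\end{itemize}
Then $\R=2f$ on $\cP$.
\end{lemma}

\begin{proof}
Use induction on the length of the longest play from $x\in\cP$. If $x$ is
terminal, then $f(x)=0$ by (B). Otherwise $f(x)>0$ by (A), and
$\R(x)=2+2\max_{x\to y}\min_{y\to z\in\cP}f(z)$. By (A) and (B), the maximum
equals $f(x)-1$.
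\end{proof}

\subsection{Main Results}
Our main subject is the theorem of Boros, Gurvich, Makino, and Vyalyi
\cite{BGMV24} that the even values of $\R$ in Moore's NIM have a closed form,
while the odd values are NP-hard to compute. We prove its two halves in
Section~\ref{s-Moore} (Theorems~\ref{t-P} and~\ref{t-N}).

In \cite{BGMV24}, the first half is obtained by following the leading changed
digit through two moves and by describing the winning replies to a delaying
move. The second half goes through an intermediate problem on ``maximal moves'',
a block of auxiliary piles for each edge of a graph, and an exchange argument
that removes these piles from a solution. We look instead at the piles that are
\emph{not} moved. A single identity for them (Lemma~\ref{l-round}) makes all
these steps unnecessary. The delaying move, and the idea of assigning a binary
digit to each edge, come from \cite{BGMV24}. The identity also shows that the
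problem is hard for $n=2k+2$ and polynomial for $n\leq 2k+1$.

In Sections~\ref{s-hyper}--\ref{s-Wyt} we reprove the other main results of
\cite{BGMV24}: the formula for minimally transversal-free hypergraphs, and the
polynomial algorithms for Euclid and for the generalized Wythoff game. For
Euclid we need no description of the P-positions. For the Wythoff game we do not
call on the Perron--Frobenius algorithm of \cite{BGO13}, which is used both in
\cite{BGMV24} and in the recent paper \cite{SX26}.

Only three results are quoted without proof: the descriptions of P-positions by
Moore \cite{Moo10} and Gurvich \cite{Gur12}, and the NP-hardness of Independent
Set \cite{GJ79}.

\section{Moore's NIM}\label{s-Moore}
Let $1\leq k\leq n$. The game $\NIM$, solved by Moore in 1910, is played with
$n$ piles of stones. A position is a vector $x\in\ZZ_+^n$, and a move reduces at
least one and at most $k$ piles by arbitrary amounts. Write
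$x_i=\sum_j 2^jx_{ij}$ in binary. We view $(x_{ij})$ as a matrix whose rows are
the piles, and put
\[
S(x)=\sum_{i=1}^n x_i,\qquad c_j(x)=\sum_{i=1}^n x_{ij},\qquad
c_j(x,U)=\sum_{i\in U}x_{ij}.
\]

\begin{theorem}[Moore \cite{Moo10}]\label{t-Moore}
The \textup{P}-positions of $\NIM$ are the vectors $x$ for which every column
sum $c_j(x)$ is divisible by $k+1$.
\end{theorem}

Throughout this section, $U$ and $U'$ denote sets of exactly $n-k$ piles. Define
\[
f(x)=\frac{S(x)}{k+1},\qquad
f_U(x)=\sum_j 2^j\left\lceil\frac{c_j(x,U)}{k+1}\right\rceil .
\]

\begin{lemma}\label{l-round}
If $z\in\cP$, then $f(z)=f_U(z)$ for every $U$. Consequently, if
$y\to z\in\cP$, then $f(z)=f_U(y)$ for some $U$.
\end{lemma}

\begin{proof}
The number $c_j(z)$ is a multiple of $k+1$ between $c_j(z,U)$ and $c_j(z,U)+k$.
Hence the $j$th ceiling equals $c_j(z)/(k+1)$, and the first claim follows from
$S(z)=\sum_j2^jc_j(z)$. For the second, take $n-k$ piles untouched by the move.
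\end{proof}

\begin{theorem}[\cite{BGMV24}]\label{t-P}
Every \textup{P}-position $x$ of $\NIM$ has $\R(x)=2S(x)/(k+1)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l-f}. The function $f$ is integral on $\cP$ by
Lemma~\ref{l-round}, and (A) holds because moves remove stones.

For (B), let $d$ be the lowest nonzero column of $x$, and obtain $y$ by taking
one stone from a pile $p$ with $x_{pd}=1$. If $p\notin U$, then
$f_U(y)=f_U(x)$. If $p\in U$, then the ceilings with $j<d$ rise from $0$ to $1$,
the $d$th falls by at most $1$, and the others do not change. Since
$\sum_{j<d}2^j-2^d=-1$, we have $f_U(y)\geq f_U(x)-1=f(x)-1$ for every $U$. By
Lemma~\ref{l-round}, this gives (B).
\end{proof}

Thus \eqref{e-R} reads
\begin{equation}\label{e-N}
\R(x)=1+2\min\{f(z)\mid x\to z\in\cP\}\qquad\text{for } x\notin\cP.
\end{equation}
The next theorem is due to \cite{BGMV24}, except for its last sentence.

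\begin{theorem}\label{t-N}
Given $n$, $k$, an \textup{N}-position $x$ of $\NIM$, and an integer $B$, all in
binary, it is \textup{NP}-complete to decide whether $\R(x)\leq B$. This remains
true under the restriction $n=2k+2$.
\end{theorem}

\begin{proof}
By \eqref{e-N}, a move $x\to z\in\cP$ with $1+2f(z)\leq B$ is a certificate, so
the problem is in NP.

It is NP-hard to decide whether a graph with vertex set $[n]$ and edges
$e_0,\dots,e_{m-1}$, $m\geq1$, has an independent set of a given size $k\geq2$.
We may assume that $n=2k+2$: while $n>2k+2$, add an isolated vertex and increase
$k$ by one; while $n<2k+2$, add a vertex adjacent to all others.

Let $x$ be the complement of the incidence matrix, that is,
\[
x_i=\sum_{j:\;i\notin e_j}2^j\quad(i\in[n]),
\qquad\text{and let}\quad B=1+2(2^m-1).
\]
Each of the $m$ columns has $2k$ ones, and $k+1<2k<2(k+1)$, so $x$ is an
N-position. Since $c_j(x,U)=k+2-|e_j\cap U|$, we have
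\[
f_U(x)=2^m-1+\sum_{j:\;e_j\cap U=\emptyset}2^j .
\]
If $\R(x)\leq B$, then \eqref{e-N} and Lemma~\ref{l-round} give a set $U$ with
$f_U(x)\leq 2^m-1$. It meets every edge, so the other $k$ vertices are
independent.

Conversely, let $U$ be the complement of an independent set of size $k$. Each
column has at most $k+1$ ones in $U$, so by erasing ones outside $U$ we can
leave exactly $k+1$ ones in each of the $m$ columns. This is a move to a
P-position $z$ with $f(z)=2^m-1$, whence $\R(x)\leq B$.
\end{proof}

The main theorem is now proved. The rest of this section is a supplement, which
shows that the bound supplied by Lemma~\ref{l-round} is always attained.

\begin{proposition}\label{p-min}
Every \textup{N}-position $x$ of $\NIM$ has $\R(x)=1+2\min_U f_U(x)$.
\end{proposition}

\begin{proof}
Let $U$ attain the minimum, and let $t_j$ be the $j$th ceiling in $f_U(x)$. By
\eqref{e-N} and Lemma~\ref{l-round}, it suffices to find a move that makes the
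column sums equal to $(k+1)t_j$. We treat the columns from the highest down,
changing only rows outside $U$. The first change in a row will always be from
$1$ to $0$, so the move will be legal.

At column $j$, let $L$ be the set of rows changed so far, and let
$\delta=(k+1)t_j-c_j(x)$. If $\delta\leq0$, erase $-\delta$ ones outside $U$;
there are enough of them because $c_j(x,U)\leq(k+1)t_j$. If $\delta>0$, change
$\delta$ zeros in the rows of $L$ to ones.

Suppose that $\delta>0$, so $t_j\geq1$, but $L$ has fewer than $\delta$ zeros in
column $j$. Extend $L$ to a set of $k$ rows, choosing rows with a one in column
$j$ as long as any remain, and let $U'$ be the complement. Then
\[
c_j(x,U')\leq\max\{0,\;c_j(x)-(k-\delta+1)\}=(k+1)(t_j-1).
\]
For $h>j$, the modified column $h$ has $(k+1)t_h$ ones and is unchanged on $U'$,
so the $h$th ceiling in $f_{U'}(x)$ is $t_h$. For $h<j$ this ceiling is at most
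$t_h+1$, since $c_h(x,U')\leq c_h(x,U)+k$. Hence
$f_{U'}(x)\leq f_U(x)-2^j+(2^j-1)$, contrary to the choice of $U$.
\end{proof}

\begin{corollary}
The remoteness function of $\NIM$ is computable in polynomial time if $k$ is
fixed, if $n-k$ is fixed, or if $n\leq2k+1$.
\end{corollary}

\begin{proof}
P-positions are covered by Theorems~\ref{t-Moore} and~\ref{t-P}, so it remains
to minimize $f_U(x)$. In the first two cases, already noted in \cite{BGMV24},
try all sets $U$. In the third, $|U|\leq k+1$, so $f_U(x)$ is the bitwise OR of
the piles in $U$. Scan the columns from the highest down, discarding all
remaining rows with a one in the current column whenever this leaves at least
$n-k$ rows. Any $n-k$ surviving rows have the least OR.
\end{proof}

\section{Hypergraph NIM}\label{s-hyper}
Let $\cH$ be a nonempty family of nonempty subsets of $[n]$, called edges. In
$\mathrm{NIM}_{\cH}$ a move selects an edge and strictly reduces exactly the
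piles in it. A \emph{transversal} is a set meeting all edges. The hypergraph
$\cH$ is \emph{minimally transversal-free} if no edge is a transversal, but
every set $W\subsetneq[n]$ that contains an edge contains one that meets all
edges lying in $W$. Put $m(x)=\min_i x_i$ and $M(x)=\{i\mid x_i=m(x)\}$.

\begin{theorem}[\cite{BGMV24}]
Let $\cH$ be minimally transversal-free. Then $\R(x)=2m(x)$ if $M(x)$ is a
transversal, and $\R(x)=2m(x)+1$ otherwise.
\end{theorem}

\begin{proof}
Let $Q$ consist of the positions $x$ for which $M(x)$ is a transversal. Every
move from $Q$ lowers $m$. Every move to a position $z\in Q$ preserves $m$, since
otherwise the selected edge would contain the transversal $M(z)$. So no move
joins two positions of $Q$. If $x\notin Q$, then $W=[n]\setminus M(x)$ contains
an edge, and hence an edge $H$ meeting all edges in $W$. Then $M(x)\cup H$ is a
transversal, and reducing the piles of $H$ to $m(x)$ is a move into $Q$.

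Thus $Q=\cP$, and $f=m$ satisfies (A). For (B), take one stone from each pile of
any edge. Lemma~\ref{l-f} gives the even values, and the odd ones follow because
moves into $\cP$ preserve $m$.
\end{proof}

\section{Game Euclid}\label{s-Euclid}
This game goes back to Cole and Davie \cite{CD69}. In the version studied in
\cite{BGMV24}, a position is a pair of positive integers, and a move decreases
the larger one by a positive multiple of the smaller, keeping it positive. The
pairs $(x,x)$ are terminal. We follow the Euclidean algorithm one quotient at a
time, as in the continued fraction analysis of the game; see Lengyel
\cite{Len03}.

\begin{theorem}[\cite{BGMV24}]
The value $\R(x,y)$ is computable with $O(1+\log(xy))$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $x>y$, and write $x=qy+r$ with $q\geq1$ and $1\leq r\leq y$. Put
$p_i=(r+iy,y)$. For $i\geq1$, the moves from $p_i$ lead exactly to
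$p_0,\dots,p_{i-1}$. Hence $\R(p_1)=\R(p_0)+1$, exactly one of $p_0,p_1$ is a
P-position, and no later $p_i$ is. By \eqref{e-R},
\[
\R(x,y)=\R(r,y)+
\begin{cases}
2 & \text{if $q\geq2$ and $\R(r,y)$ is odd},\\
1 & \text{otherwise}.
\end{cases}
\]
As $r\leq x/2$, this recursion ends within $\log_2(xy)$ steps.
\end{proof}

\section{Generalized Wythoff Games}\label{s-Wyt}
Let $a$ and $b$ be positive integers. A move of the two-pile game $\WYT(a,b)$
takes $\epsilon\geq0$ stones from the first pile and $\delta\geq0$ from the
second, where $\epsilon+\delta>0$ and
\[
|\epsilon-\delta|<a\quad\text{or}\quad\min(\epsilon,\delta)<b.
\]
The game is due to Wythoff \cite{Wyt07} for $a=b=1$, to Fraenkel \cite{Fra82}
for $b=1$, and to Gurvich in general. We state Gurvich's recursion in the
interval form used in \cite{SX26}.

\begin{theorem}[Gurvich \cite{Gur12}]
The \textup{P}-positions of $\WYT(a,b)$ are $(x_m,y_m)$ and $(y_m,x_m)$,
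$m\in\ZZ_+$. Here $y_m=x_m+am$, and $x_m$ is the least $t\in\ZZ_+$ such that
$(t-b,t]$ contains no $x_i$ or $y_i$ with $i<m$.
\end{theorem}

We call $m$ the \emph{index} of these positions. All $t<x_m+b$ are excluded when
$x_{m+1}$ is chosen, so
\begin{equation}\label{e-gaps}
x_{m+1}\geq x_m+b,\qquad y_{m+1}\geq y_m+a+b.
\end{equation}

\begin{theorem}[\cite{BGMV24}]\label{t-WP}
A \textup{P}-position of index $m$ has remoteness $2m$.
\end{theorem}

\begin{proof}
Let $f$ be the index. Property (A) holds since $x_m+y_m$ increases with $m$. For
(B), move from $(x_m,y_m)$ to $(x_m,y_m-1)$, as in \cite{BGMV24}, and consider a
reply to a P-position $(u,v)$ of index $\ell<m$. We have $u\leq x_m-b$ by the
definition of $x_m$, and $v\leq y_\ell\leq y_m-1-b$ by \eqref{e-gaps}. So the
reply has $|\epsilon-\delta|<a$, and
$a\ell\geq v-u\geq(am-1)-(a-1)=a(m-1)$.
\end{proof}

A polynomial algorithm for $x_m$ was first given by Boros, Gurvich, and Oudalov
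\cite{BGO13}. The one below codes the gaps of the sequence by a substitution.
This is a familiar device for games of Wythoff's type (see \cite{DR08} and
compare \cite{BGO13}), and we claim no novelty for it. Our point is that a crude
doubling bound suffices, with no spectral theory.

\begin{lemma}\label{l-xm}
The number $x_m$ is computable in time polynomial in $a$, $b$, and $\log(m+2)$.
\end{lemma}

\begin{proof}
For an integer $g\geq b$, write $g+a=qb+r$ with $q\geq0$ and $b<r\leq2b$. Let
$\sigma(g)$ be the word consisting of $q$ letters $b$ followed by the letter
$r$. Let $\sigma(0)$ be the two-letter word $0\,b$, and apply $\sigma$ to words
letter by letter. Put $d_i=x_{i+1}-x_i$. We first show that the word
$w=0\,d_0\,d_1\cdots$ satisfies $\sigma(w)=w$.

By Gurvich's recursion, an integer $t\geq1$ is a term of $(x_m)$ exactly when
$(t-b,t]$ contains no $y_i$, and no $x_i$ other than $t$. So the terms of
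$(x_m)$ in $(y_i,y_{i+1}]$ are those of $y_i+b,\,y_i+2b,\dots$ that are less
than $y_{i+1}$; by \eqref{e-gaps} there is at least one. Thus the sequence
$(x_m)$ cuts the interval $[y_i+b,\,y_{i+1}+b]$, of length $d_i+a$, into pieces
of length $b$ and a last piece of length in $(b,2b]$. These lengths spell
$\sigma(d_i)$. Since $x_0=y_0=0$ and $x_1=b$, we get
$w=0\,b\,\sigma(d_0)\sigma(d_1)\cdots=\sigma(w)$.

It follows that each $\sigma^t(0)$ is a prefix of $w$, and that the letters of
$w$ lie in $\{0\}\cup\{b,\dots,2b\}$. For such a letter $g$, the word
$\sigma(g)$ has between $1$ and $a+1$ letters. If it has only one, that letter
is $g+a>g$. This cannot happen $b+1$ times in a row, so $\sigma^{b+1}$ at least
doubles the length of every word in these letters. Hence $x_m$ is the sum of the
first $m+1$ letters of $\sigma^T(0)$, where $T=(b+1)\lceil\log_2(m+1)\rceil$.

The word $\sigma^t(g)$ is the concatenation of the blocks $\sigma^{t-1}(h)$,
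where $h$ runs through $\sigma(g)$. So the lengths and letter sums of all
$\sigma^t(g)$ with $t\leq T$ can be tabulated by $O(abT)$ additions of numbers
not exceeding $2b(a+1)^T$. A prefix of $\sigma^t(g)$ consists of whole blocks,
whose lengths and sums are in the table, and a prefix of one more block.
Descending from $t=T$ to $t=0$ yields $x_m$.
\end{proof}

\begin{theorem}[\cite{BGMV24}]
In $\WYT(a,b)$, the value $\R(u,v)$ is computable in time polynomial in $a$,
$b$, and $\log(u+v+2)$.
\end{theorem}

\begin{proof}
If $(u,v)\in\cP$, its index is $|v-u|/a$, so Lemma~\ref{l-xm} and
Theorem~\ref{t-WP} recognize and settle this case. Otherwise we list the
candidate moves as in \cite{BGMV24}. A move to a P-position of index $\ell$
requires that $\bigl|a\ell-|v-u|\bigr|<a$, or that $x_\ell$ or $y_\ell$ lie in
$(u-b,u]\cup(v-b,v]$. The first condition allows at most two indices. By
\eqref{e-gaps}, the second allows at most four, and binary search over
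$0\leq\ell\leq u+v$ finds them by Lemma~\ref{l-xm}. Test which positions with
these indices are reachable in one move. If $\ell$ is the least index of such a
position, then $\R(u,v)=2\ell+1$.
\end{proof}

S\'anchez Gal\'an and Xu \cite{SX26} express this least index by a formula in
terms of $(x_m)$ and $(y_m)$. Lemma~\ref{l-xm} and binary search evaluate their
formula as well.

\end{document}
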